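# Optimistic Universal Learning at Almost Every Horizon for Adversarial Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits with finitely many actions and adversarial rewards, where the goal is sublinear regret against every measurable policy. Blanchard, Hanneke and Jaillet proved that no learning rule reaches this goal under all context processes for which it can be reached. Their argument forces linear regret at infinitely many horizons. We ask how large this set of horizons must be. When the rewards do not react to the learner, we give one rule that is consistent outside a set of horizons of logarithmic density zero, under every process that is learnable with full feedback. The rule is optimistically universal for this criterion, and no rate of decay can be guaranteed for the density. More generally, for every weighting of horizons we determine the exact weight of the unavoidable failures. Optimistic learning is possible if and only if sparse sets of dyadic time scales have small weight. When the rewards react to the learner, it is impossible for every weighting.

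## 1 Introduction

In a contextual bandit problem, a learner repeatedly sees a context $X_t$, selects an action $\hat a_t$, and observes only the reward $r_t(\hat a_t)$. The learner can *generalize*, by pooling different contexts to select a policy. When contexts recur it can also *personalize*, by running a separate bandit algorithm on each of them. This paper concerns the extent to which one learner can do both.

**Universal consistency.** The regret at horizon $T$ against a policy $\pi$ is
$$R_T(\pi)=\sum_{t\le T}\big(r_t(\pi(X_t))-r_t(\hat a_t)\big).$$
A rule is universally consistent under a process $\mathbb X=(X_t)$ if $\limsup_T R_T(\pi)/T\le 0$ almost surely, for all measurable $\pi$ and all rewards in a given model. Following Hanneke [3], it is *optimistically universal* if it has this property under every process for which some rule has it.

**Exceptional horizons.** Blanchard, Hanneke and Jaillet [1] showed that adversarial rewards rule out optimistically universal learning. Any rule that generalizes well enough has, under some learnable process, an infinite set of *exceptional horizons*
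$$B_\epsilon(\pi)=\{T: R_T(\pi)>\epsilon T\}.$$
This leaves two very different possibilities. The rule might be forced to perform poorly most of the time, or only on rare occasions. We determine which is the case.

### 1.1 Related works

**Literature on optimistic learning.** With full feedback, the learnable processes form a class $\mathcal C_2$ and optimistically universal rules exist, both for noiseless responses [3, 4] and, under mild assumptions, for adversarial ones [5]. General concept classes are treated in [6]. The class $\mathcal C_2$ and optimistic learning also extend to contextual bandits with stationary rewards and finitely many actions [2].

The closest work is [1]. For adversarial rewards, it shows that no optimistically universal rule exists and that some $\mathcal C_2$ processes are not learnable by any rule. Its positive result for the whole of $\mathcal C_2$ is that, for each fixed $\epsilon>0$, some rule has asymptotic average regret at most $\epsilon$. We know of no earlier guarantee of vanishing regret on a large set of horizons for this class.

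**Literature on learning against a baseline.** Keeping a very small regret against one distinguished strategy was studied with full information in [8, 9]. Conservative bandit algorithms [7] explore only when a budget, measured against a baseline, allows it. We borrow this idea. In [7] the budget is replenished at a linear rate, whereas consistency only allows us a sublinear subsidy.

Averaging a performance gap over time is a familiar relaxation, for instance in reinforcement learning [10]. We will see that uniform averaging over horizons does not help here.

### 1.2 Summary of the present work

For rewards that do not react to the learner, we construct a rule whose exceptional horizons have logarithmic density zero under every $\mathcal C_2$ process. This includes the processes shown in [1] to be unlearnable. The same rule is consistent in the ordinary sense on the class $\mathcal C_1$, which contains all stationary processes.

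We then consider an arbitrary weighting $\nu$ of the horizons and define a number $\sigma(\nu)\in[0,1]$. It is the weight that $\nu$ can place on arbitrarily sparse sets of time scales. Among rules that are consistent on $\mathcal C_1$, the best possible bound on the weight of the exceptional horizons is exactly $\sigma(\nu)$. If the rewards react to the learner, the best bound is $1$. The impossibility theorem of [1] is the case where $\nu$ consists of point masses.

### 1.3 Overview of contributions and techniques

**Personalization paid for by its own gains.** As in [1, 2], we sort times into categories by the number of repetitions of their context, and assign contexts to strategies at random. The new ingredient is an account for each category, which records how much personalization has earned over a generalizing baseline.

On highly repeated contexts, personalization loses at most a small amount $\delta$ per round against the baseline. A balance $V$ therefore safely finances about $V/\delta$ personalized rounds. Suppose that during a doubling of time, personalization would gain $\sqrt\delta$ per round but cannot be financed in full. Then the balance is multiplied by about $\delta^{-1/2}$. Relative to elapsed time, it never shrinks by more than a constant factor per doubling. Such doublings thus have frequency $O(1/\log(1/\delta))$.

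**A matching lower bound.** We use several devices from [1]: a safe and an uncertain action, repeated passes through an i.i.d. sample, rewards switched off at random or after exploration, an induction over passes, and the freezing of a realization. We apply them across an arbitrary sparse set of scales. On such a set, the learner's earlier gains are diluted faster than it can multiply them.

## 2 Preliminaries

Let $\mathcal X$ be a separable metrizable space with Borel $\sigma$-algebra $\mathcal B$, and let $\mathcal A$ be a finite set of $K\ge2$ actions. Rewards are vectors $r_t\in[0,1]^{\mathcal A}$. A *learning rule* selects $\hat a_t$ as a measurable function of $X_1,\dots,X_t$, the rewards received so far, and a random seed independent of $\mathbb X$.

**Definition 1 (Reward models [1]).** The vector $r_t$ is drawn, with fresh randomness, from a distribution that depends measurably on

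- $X_t$, for *stationary* rewards;
- $t$ and $X_t$, for *memoryless* rewards;
- $X_1,\dots,X_t$, for *oblivious* rewards;
- $t$ and the entire process $\mathbb X$, for *prescient* rewards;
- $X_1,\dots,X_t$ and the earlier actions and received rewards, for *online* rewards.

We call the first four models *non-adaptive*. In these models, $(X_t,r_t)_{t\ge1}$ is independent of the seed.

A *weighting* is a sequence $\nu=(\nu_n)$ of probability measures on $\{1,2,\dots\}$ such that $\nu_n(\{T\})\to0$ for each $T$. For a set $H$ of horizons and a bounded sequence $(u_T)$, write
$$\bar\nu(H)=\limsup_n\nu_n(H),\qquad \nu_n[u_T]=\sum_T\nu_n(\{T\})u_T,\qquad \bar\nu[u_T]=\limsup_n\nu_n[u_T].$$
The functional $\bar\nu$ is monotone and subadditive, and it vanishes on finite sets.

**Definition 2 ($\nu$-consistency).** A rule is *universally $\nu$-consistent* under $\mathbb X$ for a model if, for all rewards in the model and all measurable $\pi$, almost surely $\bar\nu(B_\epsilon(\pi))=0$ for every $\epsilon>0$. Equivalently, $\bar\nu[R_T(\pi)^+/T]=0$ almost surely.

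**Definition 3 (Optimistic learning).** Let $\mathcal C^\nu_{model}$ be the class of processes that admit a universally $\nu$-consistent rule for the model. A rule is *optimistically $\nu$-universal* if it is universally $\nu$-consistent under all of them.

When $\nu_n$ is the point mass at $n$, these are the ordinary notions. Ordinary consistency implies $\nu$-consistency for every $\nu$. The *logarithmic weighting* has $\nu_n(\{T\})\propto1/T$ on $[1,n]$, and then $\bar\nu$ is the upper logarithmic density.

### 2.1 Classes of stochastic processes

For $A\in\mathcal B$, let $\hat\mu(A)=\limsup_T\frac1T\sum_{t\le T}\mathbf 1_A(X_t)$.

**Condition 1 ([3]).** $\mathbb X\in\mathcal C_1$ if $\mathbb E\hat\mu(A_i)\to0$ for all measurable sets $A_i\downarrow\emptyset$.

Given a countable family of disjoint measurable sets, let $Y_T$ be the number of them visited by $X_1,\dots,X_T$.

**Condition 2.** $\mathbb X\in\mathcal C_2^\nu$ if, for every such family, $\bar\nu[Y_T/T]=0$ almost surely.

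The class $\mathcal C_2$ of [3] requires $Y_T=o(T)$ almost surely. We have $\mathcal C_1\subset\mathcal C_2\subset\mathcal C_2^\nu$ for every $\nu$.

### 2.2 Useful algorithms

**Theorem 4 ([11, Theorem 2.2], [12, Theorem 3.1]).** Consider $N$ arms, rewards in $[0,1]$, and at most $n$ rounds, with $n$ known. With full information, the distributions chosen by Hedge have regret at most $\sqrt{n\ln N}$ on every reward sequence. With bandit feedback and a fixed reward sequence, EXP3 has expected regret at most $\sqrt{2nN\ln N}$ against each arm.

Padding with constant rewards shows that both bounds hold on every initial segment of the rounds.

**Theorem 5 ([1, Section 4]).** For online rewards, some rule is universally consistent under all $\mathcal C_1$ processes. Another is universally consistent under all processes that almost surely visit $o(T)$ distinct contexts by time $T$.

## 3 Statement of results

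Our first result says that almost every horizon can be saved.

**Theorem 6.** There is a learning rule with the following property. For every $\mathbb X\in\mathcal C_2$, all non-adaptive rewards and every measurable $\pi$, there is almost surely a set $H$ of logarithmic density one such that
$$\limsup_{T\to\infty,\;T\in H}\frac{R_T(\pi)}T\le0 .$$
Moreover, almost surely,
$$\limsup_{n\to\infty}\frac1{\ln n}\sum_{t\le n}\frac{r_t(\pi(X_t))-r_t(\hat a_t)}t\le0 .$$
If $\mathbb X\in\mathcal C_1$, one can take $H$ to contain all horizons.

### 3.1 Weightings that allow optimistic learning

For $k\ge0$, *scale* $k$ is the integer interval $I_k=[2^k,2^{k+1})$. For a set $S$ of scales, put $[S]=\bigcup_{k\in S}I_k$. The upper Banach density of $S$ is
$$\mathrm{bd}(S)=\lim_{L\to\infty}\sup_k\frac{|S\cap[k,k+L)|}{L}.$$

**Definition 7 (Sparse mass).** For a weighting $\nu$, let
$$\omega(\beta)=\sup\{\bar\nu([S]):\mathrm{bd}(S)\le\beta\},\qquad \sigma(\nu)=\lim_{\beta\downarrow0}\omega(\beta).$$

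The residue classes modulo $d$ cover all scales, so $\omega(1/d)\ge1/d$. In particular, $\omega(\beta)>0$ for $\beta>0$.

**Theorem 8.** Suppose that $\mathcal X$ admits a non-atomic probability measure, and let $\nu$ be a weighting.

1. For memoryless, oblivious or prescient rewards, an optimistically $\nu$-universal rule exists if and only if $\sigma(\nu)=0$. In that case,
$$\mathcal C^\nu_{prescient}=\mathcal C^\nu_{oblivious}=\mathcal C^\nu_{memoryless}=\mathcal C^\nu_{stationary}=\mathcal C_2^\nu .$$
2. For online rewards, no optimistically $\nu$-universal rule exists.

| Weighting $\nu_n$ | $\sigma(\nu)$ | Memoryless, oblivious, prescient | Online |
|---|---|---|---|
| Point mass at $n$, as in [1], or at any $T_n\to\infty$ | 1 | No | No |
| $\propto T^{-\alpha}$ on $[1,n]$, with $0\le\alpha<1$ | 1 | No | No |
| $\propto 1/T$ on $[1,n]$ | 0 | Yes | No |
| $\propto 1/T$ on $[n,\lambda_nn]$, for any $\lambda_n\to\infty$ | 0 | Yes | No |

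*Table 1: Existence of an optimistically $\nu$-universal rule.*

For the first row, take an infinite set of scales that contain terms of $(T_n)$ and whose gaps tend to infinity. For the second, take $L$ consecutive scales out of every $dL$. This set has Banach density $1/d$ and weight at least $1-2^{-L(1-\alpha)}$. For the last two rows, $\sum_{T\in I_k}1/T\le1$ gives $\bar\nu([S])\le\mathrm{bd}(S)/\ln2$.

### 3.2 The exact weight of the exceptional horizons

Theorems 6 and 8 follow from two matching bounds.

**Theorem 9.** For every weighting $\nu$ there is a rule such that, for non-adaptive rewards:

1. it is universally consistent under every $\mathbb X\in\mathcal C_1$;
2. for every $\mathbb X\in\mathcal C_2^\nu$ and every measurable $\pi$, almost surely $\bar\nu(B_\epsilon(\pi))\le\sigma(\nu)$ for all $\epsilon>0$.

**Theorem 10.** Suppose that $\mathcal X$ admits a non-atomic probability measure. Let $\nu$ be a weighting and let $\eta_n\to0$. Consider a rule that is universally $\nu$-consistent under all $\mathcal C_1$ processes for memoryless rewards. Then there are a deterministic sequence with $o(T)$ distinct contexts by time $T$, deterministic rewards, and a measurable $\pi^*$ such that, almost surely,
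$$\bar\nu\big(B_{1/200}(\pi^*)\big)\ge\sigma(\nu)\qquad\text{and}\qquad\nu_n\big(B_{1/200}(\pi^*)\big)\ge\eta_n\ \text{ for infinitely many }n.$$
With online rewards in both the hypothesis and the conclusion, one obtains $\bar\nu(B_{1/200}(\pi^*))=1$ almost surely.

For the rule of Theorem 6, the sum of $1/T$ over the exceptional horizons $T\le n$ is $o(\ln n)$. By Theorem 10, no rule can replace this bound by a prescribed function that is $o(\ln n)$.

We do not characterize $\mathcal C^\nu_{model}$ when $\sigma(\nu)>0$ or when the rewards are online.

## 4 Existence of an optimistically universal learning rule

### 4.1 A necessary condition on learnable processes

We first adapt to weightings two arguments known for ordinary consistency [2, 3]. Fix distinct actions $a_1,a_2$.

**Proposition 11.** $\mathcal C^\nu_{stationary}\subset\mathcal C_2^\nu$.

**Proof.** Fix a universally $\nu$-consistent rule and a countable disjoint measurable family. Let $\pi$ take an independent uniform value in $\{a_1,a_2\}$ on each member of the family, and the value $a_1$ elsewhere. Put $r_t(a)=\mathbf 1[a=\pi(X_t)]$.

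At the first visit to each member, the rule errs with conditional probability at least $1/2$. The martingale strong law gives $R_T(\pi)\ge Y_T/2-o(T)$ almost surely. The rule is $\nu$-consistent for each realization of $\pi$, so Fubini's theorem gives $\bar\nu[Y_T/T]=0$ almost surely. ∎

Let $\mathcal B_0$ be a countable algebra generating $\mathcal B$. Let $(\pi^j)_{j\ge1}$ enumerate the policies whose level sets lie in $\mathcal B_0$. Write $D_T(A)$ for the number of distinct points of $A$ among $X_1,\dots,X_T$.

**Lemma 12.** Let $\pi$ be measurable and let $\Delta_j=\{x:\pi(x)\ne\pi^j(x)\}$. If $\mathbb X\in\mathcal C_1$, then $\inf_j\hat\mu(\Delta_j)=0$ almost surely. If $\mathbb X\in\mathcal C_2^\nu$, then $\inf_j\bar\nu[D_T(\Delta_j)/T]=0$ almost surely.

**Proof.** Let $\phi(A)=\mathbb E\hat\mu(A)$ in the first case and $\phi(A)=\mathbb E\bar\nu[D_T(A)/T]$ in the second. Both are monotone and finitely subadditive. We claim that $\phi(A_i)\to0$ whenever $A_i\downarrow\emptyset$. In the first case this is Condition 1.

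In the second case, suppose that $\phi(A_i)>4\epsilon>0$ for all $i$. Set $i_1=1$. Given $i_l$, monotone convergence provides $T_l$ such that
$$\mathbb E\sup_{n\ge l}\nu_n\big[\mathbf 1_{T\le T_l}D_T(A_{i_l})/T\big]\ge3\epsilon .$$
Choose $i_{l+1}>i_l$ such that $A_{i_{l+1}}$ is visited by time $T_l$ with probability at most $\epsilon$. Partition $A_{i_l}\setminus A_{i_{l+1}}$ into countably many measurable pieces. Take their diameters so small that, with probability at least $1-\epsilon$, no piece contains two distinct points among $X_1,\dots,X_{T_l}$.

The pieces, over all $l$, form a disjoint family. For each $l$, with probability at least $1-2\epsilon$, its count satisfies $Y_T\ge D_T(A_{i_l})$ for all $T\le T_l$. Hence $\mathbb E\sup_{n\ge l}\nu_n[Y_T/T]\ge\epsilon$. Letting $l\to\infty$ contradicts Condition 2, which proves the claim.

The sets $A$ with $\inf_{A'\in\mathcal B_0}\phi(A\triangle A')=0$ form an algebra containing $\mathcal B_0$. By the claim, this algebra is closed under increasing unions, so it equals $\mathcal B$. Approximating the $K$ level sets of $\pi$ gives $\inf_j\phi(\Delta_j)=0$, and the lemma follows. ∎

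### 4.2 The learning rule

The rule depends on $\nu$ only through a slowly growing sequence.

**Lemma 13.** There are nondecreasing positive integers $h_k\to\infty$, with $h_k^3\le k+1$, that have the following property. Let $d\ge1$ be an integer and $C>0$. Suppose that a set $S$ of scales satisfies
$$|S\cap W|\le\frac{|W|}{2d}+Ch_k^2$$
for all $k$ and all integer intervals $W\subset[0,k]$. Then $\bar\nu([S])\le\omega(1/d)$.

**Proof.** Let $\mathcal S_{d,L}$ consist of the sets with at most $L$ elements among any $dL$ consecutive scales. We first show that
$$\limsup_n\sup_{S\in\mathcal S_{d,L}}\nu_n([S])\le\omega(1/d).\tag{1}$$
Suppose that the left side exceeds some $w>\omega(1/d)$. Since $\nu_n$ tends to zero on finite sets, we can choose increasing indices $n(i)$ and finite sets $S_i\in\mathcal S_{d,L}$ with $\nu_{n(i)}([S_i])>w$ and $\min S_{i+1}>\max S_i+dL$. Their union belongs to $\mathcal S_{d,L}$, so its Banach density is at most $1/d$. Its weight is at least $w$, a contradiction.

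By (1), there are $n_1<n_2<\cdots$ such that $\nu_n([S])\le\omega(1/d)+1/L$ whenever $n\ge n_L$, $d\le L$ and $S\in\mathcal S_{d,L}$. Choose strictly increasing integers $\kappa_L\ge L$ with $\nu_n([2^{\kappa_L},\infty))\le1/L$ for all $n<n_{L+1}$. Put
$$h_k=\big\lfloor(\min\{L\ge1:\kappa_L\ge k\})^{1/3}\big\rfloor .$$

Let $S$ be as in the statement. The set $S\cap[0,\kappa_L]$ has at most $L/2+CL^{2/3}$ elements among any $dL$ consecutive scales. For large $L$ it therefore lies in $\mathcal S_{d,L}$. Thus $\nu_n([S])\le\omega(1/d)+2/L$ for $n_L\le n<n_{L+1}$. ∎

Fix such a sequence and define
$$c=1+\sqrt{2(K+1)\ln(K+1)},\qquad \ell_p=4^{p^2},\qquad\delta_p=c\,2^{-p^2},\qquad F_k=2\delta_{h_k}2^k .$$
Then $F_k=o(2^k)$. Also, $F_k=2^{k-o(k)}$ and $\ell_{h_k}=2^{o(k)}$.

**Categories and blocks.** For $t\in I_k$, let $N_t=|\{s\in I_k:s\le t,\ X_s=X_t\}|$. The *category* of $t$ is the largest $p\in\{0,\dots,h_k\}$ with $N_t\ge\ell_p^2$. Let $I_{k,p}$ be the set of times in $I_k$ of category $p$.

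Two times of $I_{k,p}$ belong to the same *block* if they have the same context and the same value of $\lfloor N_t/\ell_p\rfloor$. A block has at most $\ell_p$ elements. A context that occurs $N$ times in $I_k$ contributes at most $N/\ell_p$ blocks to $I_{k,p}$, and none if $N<\ell_p^2$. Hence
$$I_{k,p}\text{ has at most }2^k/\ell_p\text{ blocks and at most }2^k/\ell_p^2\text{ distinct contexts.}\tag{2}$$

**Algorithm 1.** Initialize the accounts $V_{0,p}=F_0$ for all $p\ge0$. During scale $k$, proceed as follows, using fresh randomness for every draw.

1. *Probes.* Each time $t$ is a probe with probability $2^{-k/4}$. At a probe, play a uniformly random action. At all times, set
$$\hat r_t(a)=K2^{k/4}\,\mathbf 1[t\text{ is a probe and }\hat a_t=a]\,r_t(a).$$
2. *Baseline.* On each $I_{k,p}$, run a new copy of Hedge with horizon $2^k$ over $\pi^1,\dots,\pi^{k+1}$. Feed it the rewards $\hat r_t(\pi^j(X_t))/(K2^{k/4})$. At time $t$, draw a policy from its current distribution, and let $g_t$ be that policy's action on $X_t$.
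3. *Personalization.* When a block of $I_{k,p}$ starts, declare it personalized with probability
$$q_{k,p}=\min\Big\{1,\frac{V_{k,p}}{2\delta_p2^k}\Big\}.$$
On the non-probe times of a personalized block, play a new copy of EXP3 with horizon $\ell_p$ and $K+1$ arms: the $K$ actions and the arm "play $g_t$". On the non-probe times of other blocks, play $g_t$.
4. *Accounts.* At the end of the scale, set
$$\hat G_{k,p}=\sum_{t\in I_{k,p}}\big(r_t(\hat a_t)-\hat r_t(g_t)\big),\qquad V_{k+1,p}=\max\{F_{k+1},\,V_{k,p}+\hat G_{k,p}\}.$$

Since $V_{k,p}\ge F_k$, we have $q_{k,p}=1$ for $p\ge h_k$.

### 4.3 Analysis for a fixed sequence

The rewards are non-adaptive, so we may condition on $(X_t,r_t)_{t\ge1}$. In this subsection that sequence is deterministic and arbitrary.

Let $\mathcal G$ be the $\sigma$-algebra generated by the probes, the actions played at probes, and the baseline's draws. These variables are unaffected by step 3. For the analysis, run EXP3 on every block, personalized or not, and call its actions $\tilde a_t$. For an interval $J\subset I_k$, define
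$$G_{k,p}(J)=\sum_{t\in J\cap I_{k,p}}\big(r_t(\hat a_t)-r_t(g_t)\big),\qquad
\Gamma_{k,p}(J)=\mathbb E\Bigg[\sum_{\substack{t\in J\cap I_{k,p}\\ t\text{ not a probe}}}\big(r_t(\tilde a_t)-r_t(g_t)\big)\,\Bigg|\,\mathcal G\Bigg].$$
Thus $G$ is the actual gain over the baseline, and $\Gamma$ is the expected gain from personalizing every block. Put $e_k=2^{7k/8}$.

**Lemma 14.** Almost surely there is $\hat k$ such that the following hold for all $k\ge\hat k$. Scale $k$ has at most $e_k$ probes, and $12e_k\le F_k$. For all $p\le h_k$, all $j\le k+1$ and all initial segments $J$ of $I_k$,
$$\sum_{t\in J\cap I_{k,p}}\big(r_t(\pi^j(X_t))-r_t(g_t)\big)\le e_k,\tag{3}$$
$$|\hat G_{k,p}-G_{k,p}(I_k)|\le e_k,\tag{4}$$
$$|G_{k,p}(J)-q_{k,p}\Gamma_{k,p}(J)|\le2e_k.\tag{5}$$

**Proof.** The expected number of probes is $2^{3k/4}$, so it exceeds $e_k$ with probability at most $2^{-k/8}$. The inequality $12e_k\le F_k$ holds for large $k$ because $F_k=2^{k-o(k)}$.

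Let $P_t$ be the conditional distribution of $g_t$ given the past. Theorem 4 gives
$$\sum_{t\in J\cap I_{k,p}}\big(\hat r_t(\pi^j(X_t))-\langle P_t,\hat r_t\rangle\big)\le K2^{3k/4}\sqrt{\ln(k+1)}=o(e_k).$$
This sum differs from the one in (3) by a sum of at most $2^k$ martingale differences bounded by $2K2^{k/4}$. The difference in (4) is a sum of the same kind. By Azuma's inequality, each exceeds $e_k/2$ in absolute value with probability at most $2\exp(-2^{k/4}/(32K^2))$.

For (5), condition on $\mathcal G$ and on the randomness of earlier scales. This fixes $q_{k,p}$. The non-probe contributions of the blocks to $G_{k,p}(J)$ are then independent, with total mean $q_{k,p}\Gamma_{k,p}(J)$. Each is bounded in absolute value by the size of its block, and the squared sizes sum to at most $\ell_{h_k}2^k$. By Hoeffding's inequality, the deviation exceeds $e_k$ with probability at most $2\exp(-2^{3k/4}/(2\ell_{h_k}))$. The probes contribute at most $e_k$ more.

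There are at most $(k+2)^22^k$ triples $(p,j,J)$ at scale $k$. A union bound and the Borel–Cantelli lemma finish the proof. ∎

We work on this event from now on. The next lemma shows that personalization risks little on any interval.

**Lemma 15.** For $k\ge\hat k$, $p\le h_k$, every interval $J\subset I_k$ and every policy $\pi$,
$$\Gamma_{k,p}(J)\ge-\delta_p2^k,\tag{6}$$
$$\Gamma_{k,p}(J)\ge\sum_{t\in J\cap I_{k,p}}\big(r_t(\pi(X_t))-r_t(g_t)\big)-\delta_p2^k-e_k.\tag{7}$$

**Proof.** Given $\mathcal G$, every copy of EXP3 faces a fixed reward sequence. Compare it with the arm "play $g_t$" for (6), and with the action that $\pi$ assigns to the block's context for (7).

A block that starts in $J$ meets $J$ in an initial segment of that block. Its expected regret there is at most $(c-1)\sqrt{\ell_p}$. By (2), these blocks contribute at most $(c-1)2^{-p^2}2^k$ in total.

For each context, at most one block starts before $J$ and meets $J$. By (2), these blocks have total size at most $2^k/\ell_p\le2^{-p^2}2^k$. The term $e_k$ in (7) accounts for the probes. ∎

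By (6) and the definition of $q_{k,p}$,
$$q_{k,p}\Gamma_{k,p}(J)\ge-V_{k,p}/2.\tag{8}$$
Together with (4), (5) and $3e_k\le V_{k,p}/4$, this gives, for $k\ge\hat k$ and $p\le h_k$,
$$V_{k,p}+\hat G_{k,p}\ \ge\ \tfrac34V_{k,p}+q_{k,p}\Gamma_{k,p}(I_k)\ \ge\ \tfrac14V_{k,p}.\tag{9}$$

Let $R_{T,p}(\pi)$ be the part of $R_T(\pi)$ incurred at times of category $p$. The accounts preserve the baseline's guarantee at all horizons.

**Lemma 16.** For all fixed $p$ and $j$, we have $R_{T,p}(\pi^j)\le o(T)$ and $R_T(\pi^j)\le o(T)$.

**Proof.** By (9) and (4), for all large $i$,
$$V_{i+1,p}\le V_{i,p}+\hat G_{i,p}+F_{i+1}\le V_{i,p}+G_{i,p}(I_i)+e_i+F_{i+1}.$$
Since $e_i+F_{i+1}=o(2^i)$, summing gives $\sum_{i<k}G_{i,p}(I_i)\ge V_{k,p}-o(2^k)$. For $T\in I_k$, (5) and (8) give
$$G_{k,p}([2^k,T])\ge-V_{k,p}/2-2e_k.$$
The total gain over the baseline in category $p$ up to time $T$ is therefore at least $-o(T)$. The first claim follows from (3).

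By (3), (5) and (6), the regret against $\pi^j$ in any category $p\le h_k$, on an initial segment of a large scale $k$, is at most $\delta_p2^k+3e_k$. Use this bound for $p>m$ and the first claim for $p\le m$. We obtain $\limsup_T R_T(\pi^j)/T\le2\sum_{p>m}\delta_p$ for every $m$. ∎

We now count the scales on which an account is too small. Put $\Lambda_p=2^{p^2/2}$, so that $\sum_p\Lambda_p\delta_p<\infty$. Say that category $p$ *misses* a scale $k\ge\hat k$ if
$$q_{k,p}<1\qquad\text{and}\qquad\Gamma_{k,p}(I_k)\ge\Lambda_p\delta_p2^k.$$
This requires $p<h_k$. For $m\ge1$, let $S_m$ be the set of scales missed by some category $p>m$.

**Lemma 17.**

1. Suppose that $p\le h_k$ does not miss the scale $k\ge\hat k$. Then, on every initial segment of $I_k$, the regret in category $p$ against every policy is at most $(\Lambda_p+2)\delta_p2^k+3e_k$.
2. For every integer interval $W\subset[0,k]$, we have $|S_m\cap W|\le6|W|/m+3h_k^2$.

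**Proof.** For the first claim, (5) and (7) bound the regret on an initial segment $J$ by
$$(1-q_{k,p})\Gamma_{k,p}(J)+\delta_p2^k+3e_k.$$
If $q_{k,p}=1$ we are done. Otherwise, (6) gives
$$\Gamma_{k,p}(J)=\Gamma_{k,p}(I_k)-\Gamma_{k,p}(I_k\setminus J)\le(\Lambda_p+1)\delta_p2^k.$$

For the second claim, fix $p>m$ and put $v_i=V_{i,p}/(2\delta_p2^i)$. By (9), $v_{i+1}\ge v_i/8$ whenever $i\ge\hat k$ and $p\le h_i$. If $p$ misses $i$, then $q_{i,p}=v_i<1$, so $q_{i,p}\Gamma_{i,p}(I_i)\ge\Lambda_pV_{i,p}/2$. In that case (9) gives $v_{i+1}\ge\Lambda_pv_i/8$.

Suppose that $p$ misses the scales $i_1<\dots<i_b$ of $W$. The bound $V_{i_1,p}\ge F_{i_1}$ gives $v_{i_1}\ge2^{-h_k^2}$. Therefore
$$1>v_{i_b}\ge2^{-h_k^2}\,8^{-|W|}\,\Lambda_p^{\,b-1},$$
and hence $b\le1+(6|W|+2h_k^2)/p^2$. Summing over $m<p<h_k$ proves the claim. ∎

### 4.4 Proofs of the positive results

**Proof of Theorem 9.** Fix $\pi$, and let $\Delta_j$ be as in Lemma 12. Lemma 16 gives $\limsup_TR_T(\pi)/T\le\inf_j\hat\mu(\Delta_j)$. The first claim follows from Lemma 12.

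For the second claim, fix $\epsilon>0$ and an integer $d\ge1$. Choose $s$ with $2^{-s}\le\epsilon$. Then choose $m\ge12d(s+1)$ such that $2\sum_{p>m}(\Lambda_p+2)\delta_p\le\epsilon$. Let $S'=S_m+\{0,\dots,s\}$. By Lemma 17, every interval $W\subset[0,k]$ satisfies
$$|S'\cap W|\le\frac{|W|}{2d}+3(s+1)h_k^2.$$
Lemma 13 then gives $\bar\nu([S'])\le\omega(1/d)$.

Consider $T\in I_k$, with $k$ large and $k\notin S'$. None of the scales $k-s,\dots,k$ belongs to $S_m$, and at most $\epsilon T$ times precede them. By Lemma 17,
$$\sum_{p>m}R_{T,p}(\pi)\le2\epsilon T+o(T).$$

Once $h_{k-s}>m$, each context has at most $\ell_{m+1}^2$ times of category at most $m$ in each of these $s+1$ scales. Put $C=(s+1)\ell_{m+1}^2$. For every fixed $j$, Lemma 16 gives
$$\sum_{p\le m}R_{T,p}(\pi)\le\sum_{p\le m}R_{T,p}(\pi^j)+\epsilon T+CD_T(\Delta_j)\le\epsilon T+CD_T(\Delta_j)+o(T).$$

Up to finitely many horizons, $B_{5\epsilon}(\pi)$ is thus contained in $[S']\cup\{T:CD_T(\Delta_j)>\epsilon T\}$. By Markov's inequality,
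$$\bar\nu(B_{5\epsilon}(\pi))\le\omega(1/d)+\frac C\epsilon\inf_j\bar\nu\big[D_T(\Delta_j)/T\big].$$
For $\mathbb X\in\mathcal C_2^\nu$, the infimum is almost surely zero by Lemma 12. Let $d\to\infty$, and let $\epsilon$ range over the positive rationals. ∎

**Proof of Theorem 6.** Apply Theorem 9 to the logarithmic weighting, for which $\sigma(\nu)=0$. Almost surely there are $n_1<n_2<\cdots$ with $\nu_n(B_{1/j}(\pi))\le1/j$ for all $n\ge n_j$. Let $H$ be the complement of $\bigcup_j\big(B_{1/j}(\pi)\cap[n_j,\infty)\big)$.

For $n_j\le n<n_{j+1}$ we have $[1,n]\setminus H\subset B_{1/j}(\pi)$, so $H$ has logarithmic density one. Also, $R_T(\pi)\le T/j$ for all $T\in H$ with $T\ge n_j$.

Finally, summation by parts gives
$$\sum_{t\le n}\frac{r_t(\pi(X_t))-r_t(\hat a_t)}t=\frac{R_n(\pi)}n+\sum_{T<n}\frac{R_T(\pi)}{T(T+1)}\le1+\sum_{T\le n}\frac{R_T(\pi)^+}{T^2}=o(\ln n).\qquad∎$$

## 5 Non-existence of an optimistically universal learning rule

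Fix a non-atomic probability measure $\mu$ on $\mathcal X$ and a rule as in Theorem 10. We treat memoryless and online rewards together.

### 5.1 A test instance

Let $M\ge2$ be a power of two, and let $2^{k_0}\ge M^2$. Suppose that we are given a *prefix*, consisting of deterministic contexts and a reward mechanism of the relevant model for the times $t<2^{k_0}$. We extend it as follows.

**Contexts.** For $k\ge k_0$, put $z_k=2^k/M$ and draw $Z_{k,1},\dots,Z_{k,z_k}$ from $\mu$, all independently. Scale $k$ consists of $M$ consecutive *passes*, each listing these points in order.

For fixed $A\in\mathcal B$, Hoeffding's inequality and the Borel–Cantelli lemma show that the frequency of $A$ in $I_k$ tends to $\mu(A)$ almost surely. Hence $\hat\mu(A)\le2\mu(A)$ almost surely, and the process belongs to $\mathcal C_1$.

**Rewards.** Attach an independent fair bit $b_{k,i}$ to each index $(k,i)$. Some times are *live*. At a live time with index $(k,i)$, action $a_1$ pays $b_{k,i}$, action $a_2$ pays $3/4$, and all other actions pay $0$. At other times every action pays $0$. An index is *explored* at the first of its live times at which the rule plays $a_1$. The live times are chosen as follows.

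- *Memoryless case.* We are given a set $S$ of scales with $\mathrm{bd}(S)\le\beta_M:=1/(4M^2)$. When $k+1\in S$, each pass of scale $k$ is switched on by an independent fair coin. The live times are those in passes that are switched on.
- *Online case.* Let $S$ contain all scales. A time is live unless its index was explored earlier.

For fixed bits and switches, these mechanisms belong to the stated models. Define
$$R_T^*=\sum_{t\le T}\big(\max_ar_t(a)-r_t(\hat a_t)\big),\qquad B^*=\{T:R_T^*>T/200\}.$$

**Lemma 18.** As $n\to\infty$,
$$\mathbb E\,\nu_n([S]\setminus B^*)\le2e^{-M/18}\,\nu_n([S])+o(1),$$
where the expectation is over the contexts, bits, switches and seed.

**Proof.** Let $R^0_T$ be the regret against the constant policy $a_2$, and let $u_T=\mathbb E[(R_T^0)^+]/T$. The rule is $\nu$-consistent for every realization of the bits and switches. By dominated convergence, $\nu_n[u_T]\to0$.

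Flipping a bit changes no observation before its index is explored. The event that an index is explored at a given time is therefore independent of its bit. Consequently, over any fixed set of times, the expected contribution of explorations to $R^0$ is a quarter of their expected number.

For large $T\in I_k$, let $E_T$ be the number of explorations in scale $k-1$. Set $E_T=0$ for the finitely many remaining $T$. We first prove that
$$\nu_n\big[\mathbb E[E_T]/T\big]\to0.\tag{10}$$

*Online case.* After the prefix, every increment of $R^0$ other than an exploration is nonnegative. Hence $Tu_T\ge\mathbb E[E_T]/4-2^{k_0}$, which gives (10).

*Memoryless case.* Let $L$ be so large that any $L$ consecutive scales contain at most $2\beta_ML$ elements of $S$. Take $T\in I_k$ with $k\ge k_0+L$. List chronologically the passes of those scales $j\in[k-L,k-1]$ for which $j+1\in S$. Their number is $Q\le L/(2M)$. Let $\tau_l$ be the last time of pass $l$. Let $y_l$ be the expected number of explorations in passes $1,\dots,l$, with $y_0=0$.

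With probability at least $2^{-M(L+1)}$, all switches after $\tau_l$ and up to the end of scale $k$ are off. This event is independent of $R^0_{\tau_l}$, and on it $R_T^0=R^0_{\tau_l}$. Thus
$$\mathbb ER^0_{\tau_l}\le\mathbb E\big[(R^0_{\tau_l})^+\big]\le2^{M(L+1)}Tu_T.$$

We now bound $\mathbb ER^0_{\tau_l}$ from below. Times before $2^{k-L}$ contribute at least $-2^{-L}T$. Later explorations contribute $y_l/4$. Any other negative increment concerns an index explored in one of the passes $1,\dots,l-1$. Each such index causes at most $M$ increments, each at least $-1/4$. Hence
$$\mathbb ER^0_{\tau_l}\ge-2^{-L}T+\frac{y_l}4-\frac{My_{l-1}}4.$$

Combining the two bounds gives $y_l\le My_{l-1}+4T\big(2^{-L}+2^{M(L+1)}u_T\big)$. Since $\sum_{i<Q}M^i\le M^Q\le2^{L/2}$, we obtain
$$\frac{\mathbb E[E_T]}T\le\frac{y_Q}T\le4\cdot2^{-L/2}+4\cdot2^{L/2+M(L+1)}u_T.$$
Averaging under $\nu_n$, then letting $n\to\infty$ and $L\to\infty$, proves (10).

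To conclude, take a large $T\in I_k$ with $k\in S$, and write $z=z_{k-1}\ge M$. Consider three events concerning scale $k-1$:

- at least $z/3$ of its bits equal $1$;
- in the memoryless case, at least $M/3$ of its passes are switched on;
- $E_T\le z/12$.

When all three hold, at least $z/4$ indices have bit $1$ and are never explored. Each is live at least $M/3$ times and adds at least $1/4$ to $R^*$ each time. As $R^*$ is nondecreasing,
$$R_T^*\ge Mz/48=2^{k-1}/48>T/200.$$
Hoeffding's inequality for the first two events and Markov's inequality for the third give
$$\mathbb P(T\notin B^*)\le2e^{-M/18}+48M\,\mathbb E[E_T]/T.$$
Sum over $T\in[S]$ with weights $\nu_n$ and apply (10). ∎

### 5.2 Proofs of the negative results

**Proof of Theorem 10.** Put $M_i=2^i$ and $\theta_i=(3e^{-M_i/18})^{1/2}$. In the memoryless case, let $\omega_i=\omega(\beta_{M_i})$, which is positive and at least $\sigma(\nu)$. Choose $S^i$ with
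$$\mathrm{bd}(S^i)\le\beta_{M_i},\qquad\bar\nu([S^i])>(1-2^{-i})\omega_i.$$
In the online case, let $\omega_i=1$ and let $S^i$ contain all scales.

Start with $k_1=2$, and with arbitrary contexts and zero rewards for $t<4$. At stage $i$ we have a prefix for $t<2^{k_i}$, where $k_i\ge2i$. Extend it to the test instance with parameters $M_i$ and $S^i$. By Lemma 18, there is $n_i\ge i$ such that $w_i:=\nu_{n_i}([S^i])$ satisfies
$$w_i\ge(1-2^{-i})\omega_i,\qquad\eta_{n_i}\le\omega_i/2,\qquad\mathbb E\,\nu_{n_i}([S^i]\setminus B^*)<\theta_i^2w_i.$$
Choose $k_{i+1}\ge k_i+2$ so large that the last inequality still holds with $B^*\cap[1,2^{k_{i+1}})$ in place of $B^*$.

Almost surely, the new points $Z_{k,j}$ are distinct from each other and from the contexts of the prefix. We can therefore fix the contexts, bits and switches before time $2^{k_{i+1}}$ so that this distinctness holds, and so that the inequality holds in expectation over the seed alone. This defines the next prefix.

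The stages produce a deterministic context sequence. The rewards are deterministic in the memoryless case and form an online mechanism in the online case. A scale $k$ of stage $i$ has $2^{k-i}$ distinct contexts, so the sequence visits $o(T)$ distinct contexts by time $T$.

Let $\pi^*$ equal $a_1$ on the countable set of chosen points whose bit is $1$, and $a_2$ elsewhere. This policy is measurable and optimal at every time. Hence $B_{1/200}(\pi^*)=B^*$.

By Markov's inequality, with probability at least $1-\theta_i$,
$$\nu_{n_i}(B^*)\ge(1-\theta_i)w_i.$$
Since $\sum_i\theta_i<\infty$, this holds almost surely for all large $i$. It follows that $\bar\nu(B^*)\ge\lim_i\omega_i$, and that $\nu_{n_i}(B^*)\ge\omega_i/2\ge\eta_{n_i}$ for all large $i$. ∎

**Proof of Theorem 8.** Suppose that $\sigma(\nu)=0$. By Theorem 9, one rule is universally $\nu$-consistent under every $\mathcal C_2^\nu$ process, in all four non-adaptive models. Each of these models contains the stationary one, so by Proposition 11 no other process is learnable. This proves the equalities, and shows that the rule is optimistically $\nu$-universal.

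For the negative claims, note that every $\mathcal C_1$ process is learnable in the ordinary sense in every model, by Theorems 5 and 9. The same holds for every deterministic sequence with $o(T)$ distinct contexts. This follows from Theorem 5, because for deterministic contexts the online model contains all the others.

An optimistically $\nu$-universal rule would therefore be universally $\nu$-consistent on both families. Theorem 10 excludes this for memoryless, oblivious and prescient rewards when $\sigma(\nu)>0$, and for online rewards under every weighting. ∎
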